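\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for the Zero-Order Accelerated\\
Stochastic Method with Kernel Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a highly smooth convex function from noisy
function values. Lobanov, Bashirov and Gasnikov proposed the accelerated method
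ZO-AccSGD for this problem and estimated its iteration complexity, oracle
complexity and maximum noise level. We give a short proof of these estimates
for the same method and the same parameters. One inequality on the sphere
bounds both the bias and the second moment of the gradient approximation, and
one potential handles all batch sizes. No bound on the iterates is assumed.
The original statement needs one correction: when the smoothness order exceeds
$11/3$, the noise level claimed for large batches requires a further lower
bound on the batch size. An example shows that this condition is necessary,
and a small change to the gradient approximation removes it.
\end{abstract}

\section{Introduction}

In black-box optimization a method sees only values of the objective, usually
with noise. For convex problems, a common approach is to build a gradient
approximation from these values and pass it to a first-order method. If the
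objective has smoothness order $\beta>2$, a kernel reduces the bias of the
approximation at no cost in oracle calls \cite{PT,BP}.

Lobanov, Bashirov and Gasnikov \cite{LBG} combined the kernel approximation
with batching and the accelerated scheme of \cite{Nes12,VBS}. Their main
result, \cite[Theorem~4.1]{LBG}, states how many iterations $N$ and oracle
calls $T$ the resulting method, ZO-AccSGD, needs for accuracy $\eps$, and what
noise level $\Delta$ it tolerates. The proof starts with a recursion in five
parameter sequences that takes several pages. It then bounds the bias by
Stokes' theorem and the second moment by the Wirtinger--Poincar\'e inequality,
and it ends by treating four ranges of the batch size. This paper gives a
shorter route.

\subsection{Our contribution}
\begin{itemize}
\item We prove the convergence theorem for ZO-AccSGD
(Theorem~\ref{th:main}). The argument uses one parameter sequence and leads to
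one error bound for every batch size. The only result it quotes is the
textbook inequality \eqref{eq:coco} for smooth convex functions.

\item The proof also supplies three steps missing from \cite{LBG}. It avoids
the quantity $\tilde R$, a maximum of distances along the random trajectory
that is left unestimated there. It covers the stated step size, rather than
half of it. It derives the Taylor estimate for $\nabla f$ from the assumption
on $f$.

\item We show that for $\beta>11/3$ the second case of
\cite[Theorem~4.1]{LBG} is false as printed. We prove it under the batch
condition \eqref{eq:extra}, which is automatic for $\beta\le11/3$ and is
necessary up to a constant already in dimension two
(Proposition~\ref{pr:lower}). With fixed nodes in place of the random kernel
argument, the printed estimates hold for all $\beta$
(Proposition~\ref{pr:nodes}).
\end{itemize}

\subsection{Related works}

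\paragraph{Kernel approximation.}
The approximation goes back to \cite{PT,BP}. Its analysis by Stokes' theorem
and the Poincar\'e inequality is due to Akhavan, Chzhen, Pontil and Tsybakov
\cite{ACPT}, and it is reused in \cite{LBG,Lob,BDAGL}. Our
Lemma~\ref{lem:sphere} is a weak form of that Poincar\'e inequality for odd
functions. We prove it by the rotation argument of Maurey and Pisier
\cite{Pis} and apply it to the bias as well. Loginov et al.\ \cite{LDTODG}
recently obtained upper and lower complexity bounds for highly smooth problems,
and they also apply the Poincar\'e inequality to odd error terms. Their
accelerated method is a different one, based on random frames and restarts. It
uses differences with fixed nodes, an idea going back to Fabian \cite{Fab} that
we borrow in Proposition~\ref{pr:nodes}.

\paragraph{Acceleration with inexact gradients.}
The scheme of \cite{Nes12} was analyzed under strong growth in \cite{VBS}.
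Lyapunov proofs for unbiased multiplicative noise appear in \cite{GSW,YCF}.
The step sizes in \cite{GSW} are strictly below $1/L$ whenever noise is present,
whereas ZO-AccSGD uses $1/L$ for large batches. For accelerated derivative-free
methods with bias, see \cite{GDG}. Our potential is the classical one with $f$
replaced by a majorant. The majorant captures the slack that \eqref{eq:coco}
leaves in Nesterov's analysis. The same slack underlies the optimized gradient
method \cite{KF,PPR,FN}, and the transform that defines the majorant is familiar
from smooth convex interpolation \cite{THG}.

\subsection{Paper organization}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:first} states the
first-order bound, and Section~\ref{sec:main} deduces the main theorem.
Section~\ref{sec:disc} discusses the batch condition, and
Section~\ref{sec:concl} concludes. Appendices~\ref{app:aux}
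and~\ref{app:first} complete the proof of the main theorem.
Appendix~\ref{app:lower} contains the counterexample.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Notation.}
The norm $\norm{\cdot}$ is Euclidean. Throughout, $e$ is uniform on the unit
sphere of $\R^d$, so that $\E ee^{\top}=I/d$, and $r$ is uniform on $[-1,1]$
and independent of $e$.

\medskip
We study the problem
\[
f^*=\min_{x\in\R^d}f(x),
\]
where $f$ is convex and has a minimizer $x^*$. The problem is unconstrained, as
the method of \cite{LBG} has no projection step. We write $R=\norm{x_0-x^*}$,
where $x_0$ is the starting point.

\subsection{Assumptions on objective function}

\begin{assumption}[$L$-smoothness]\label{as:L}
For all $x,y$, \
$f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\norm{y-x}^2$.
\end{assumption}

For convex $f$, this is equivalent to $\nabla f$ being $L$-Lipschitz, and also
to the inequality \cite[Theorem~2.1.5]{Nes18}
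\begin{equation}\label{eq:coco}
f(w)+\ip{\nabla f(w)}{y-w}\le f(y)-\frac1{2L}\norm{\nabla f(w)-\nabla f(y)}^2
\qquad\text{for all }w,y.
\end{equation}

\begin{assumption}[Higher order smoothness]\label{as:beta}
Let $\beta>1$ and $l=\lceil\beta\rceil-1$. The function $f$ is $l$ times
differentiable, and its Taylor polynomial $P_x$ of degree $l$ at $x$ satisfies
$|f(z)-P_x(z)|\le L_\beta\norm{z-x}^\beta$ for all $x,z$.
\end{assumption}

\subsection{Assumptions on gradient oracle}
At iteration $k$ the first-order method queries a point $y_k$ and receives
$g_k=\nabla f(y_k)+\zeta_k$. Let $\mathcal F_k$ be the history before this
query. The next two assumptions are used in Section~\ref{sec:first}. For the
kernel approximation we will verify them.

\begin{assumption}[Bounded bias]\label{as:bias}
For some $\delta\ge0$ and all $k$, \
$\norm{\E[\zeta_k\mid\mathcal F_k]}\le\delta$.
\end{assumption}

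\begin{assumption}[Bounded noise]\label{as:noise}
For some $\rho\ge1$, $\sigma\ge0$ and all $k$, \
$\E\norm{\zeta_k}^2\le\frac\rho7\E\norm{\nabla f(y_k)}^2+\sigma^2$.
\end{assumption}

\subsection{The main idea of the proof}
A central difference is an odd function of the direction $e$. It can therefore
be recovered by integrating its derivative along half a great circle, and this
gains a factor $1/d$ in mean square. Applied to $f$ minus its Taylor polynomial,
the estimate bounds the bias. Applied to $f$ minus its linear part, it bounds
the second moment.

The usual proof of acceleration averages the tangent plane of $f$ at $y_k$ over
two points. We first raise each tangent plane by a multiple of its squared
slope. The same averaging then leaves a spare negative multiple of
$\norm{\nabla f(y_k)}^2$, which pays for the multiplicative noise. The distance
to $x^*$ that multiplies the bias is part of the potential, so it needs no
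separate bound.

\section{Accelerated SGD with a Biased Oracle}\label{sec:first}

\subsection{Background}
Put $\eta=1/(\rho L)$, $t_0=0$ and
$t_k=\frac12\bigl(1+\sqrt{1+4t_{k-1}^2}\bigr)$. Starting from $x_0=y_0=z_0$,
the scheme of \cite{Nes12,VBS} is
\begin{equation}\label{eq:scheme}
x_{k+1}=y_k-\eta g_k,\qquad
z_{k+1}=z_k-\frac{t_k\eta}{\rho}g_k,\qquad
y_{k+1}=\frac{z_{k+1}}{t_{k+1}}+\Bigl(1-\frac1{t_{k+1}}\Bigr)x_{k+1}.
\end{equation}
These are exactly the parameters of \cite{LBG}, in whose notation
$\gamma_k=t_k/\rho$ and
$\alpha_k=\gamma_k/(\gamma_k+\rho\gamma_{k-1}^2)=1/t_k$. We have $t_1=1$ and
$\frac12\le t_k-t_{k-1}\le1$, and for $k\ge1$
\begin{equation}\label{eq:t}
t_k^2=t_{k-1}^2+t_k,\qquad t_k^2y_k=t_{k-1}^2x_k+t_kz_k,\qquad
\frac{k+1}2\le t_k\le k .
\end{equation}

\subsection{Convergence with biased gradients}

\begin{theorem}[Biased accelerated SGD]\label{th:first}
Let Assumptions \ref{as:L}, \ref{as:bias} and \ref{as:noise} hold. Let
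$N\ge\max\{2,\rho\}$ and $n=N/\rho$. Then the scheme \eqref{eq:scheme} satisfies
\[
\boxed{\;\E f(x_N)-f^*\le\frac{6LR^2}{n^2}+\frac{5n\sigma^2}{\rho L}
+\frac{23n^2\delta^2}{L}.\;}
\]
\end{theorem}

The last term takes the place of $\delta\tilde R+N\delta^2/L$ in
\cite[Theorem~3.1]{LBG}. For $n$ of order $\sqrt{LR^2/\eps}$, it allows a bias
of order $\eps/R$. The proof is in Appendix~\ref{app:first}.

\section{Main Results}\label{sec:main}

\subsection{Gradient approximation}
Let the kernel $K:[-1,1]\to\R$ satisfy $\E[rK(r)]=1$ and $\E[r^jK(r)]=0$ for
$j=0$ and $2\le j\le l$. Equivalently,
\begin{equation}\label{eq:kernel}
\E[K(r)q(r)]=q'(0)\qquad\text{for every polynomial $q$ of degree at most $l$.}
\end{equation}
As in \cite{LBG}, let $\kappa=\int_{-1}^1K(u)^2\,du=2\,\E K(r)^2<\infty$. The
Cauchy--Schwarz inequality applied to $\E[rK(r)]=1$ gives $\kappa\ge6$. For a
smoothing parameter $h>0$, the kernel approximation at $x$ is
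\begin{equation}\label{eq:g}
g=d\,\frac{f(x+hre)+\xi-f(x-hre)-\xi'}{2h}\,K(r)\,e,
\end{equation}
where $\xi$ and $\xi'$ are the errors of the two oracle calls.

\begin{assumption}[Zero-order oracle]\label{as:oracle}
Each pair $(e,r)$ is independent of the collection formed by the earlier
history and its own two errors $\xi,\xi'$. Moreover, $\E\xi^2\le\Delta^2$ and
$\E\xi'^2\le\Delta^2$.
\end{assumption}

The errors need not be centered or mutually independent. From now on, $C$
denotes constants that depend only on $\beta,\kappa,L,L_\beta$. Constants in
$\mathcal O(\cdot)$ may also depend on $R$. None of them depends on $d$, $B$,
$\Delta$ or $\eps$.

\subsection{Zero-order accelerated stochastic gradient descent}

\begin{algo}[ZO-AccSGD \cite{LBG}]\label{alg}
Given a batch size $B$, set $\rho=\max\{1,4d\kappa/B\}$. Run $N$ steps of
\eqref{eq:scheme}, with $g_k$ the average of $B$ approximations \eqref{eq:g} at
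$y_k$. Return $x_N$.
\end{algo}

The pseudocode in \cite{LBG} prints $x_k$ for the query point, but the scheme
analyzed there uses $y_k$. We follow \cite{LBG} in writing $T=NB$, so the
method makes $2T$ oracle calls.

\begin{theorem}[Convergence results]\label{th:main}
Let Assumptions \ref{as:L}, \ref{as:beta} and \ref{as:oracle} hold. Let
$c\in(0,1]$ be a sufficiently small constant, depending only on
$\beta,\kappa,L,L_\beta,R$. Let $0<\eps\le\min\{1,LR^2\}$ and
$N=\lceil4\rho\sqrt{LR^2/\eps}\,\rceil$. Then Algorithm~\ref{alg} achieves
$\E f(x_N)-f^*\le\eps$ in each of the following cases.
\begin{itemize}
\item[(i)] $1\le B\le4d\kappa$, $\beta\ge\frac73$, $h=c\,\eps^{3/4}$ and
$\Delta\le c^2\eps^{3/2}/\sqrt d$. Here
\[
\boxed{\;N=\mathcal O\Biggl(\sqrt{\frac{d^2LR^2}{B^2\eps}}\Biggr),\qquad
T=\mathcal O\Biggl(\sqrt{\frac{d^2LR^2}{\eps}}\Biggr).\;}
\]
\item[(ii)] $B>4d\kappa$, $h=c\,\eps^{1/(\beta-1)}$,
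$\Delta\le c^2\eps^{\frac{3\beta+1}{4(\beta-1)}}B^{1/2}/d$, and
\begin{equation}\label{eq:extra}
B\ge d\,\eps^{\frac4{\beta-1}-\frac32}.
\end{equation}
Condition \eqref{eq:extra} follows from the others if $\beta\le\frac{11}3$ or
if $\Delta\ge\eps^{3/(\beta-1)}/\sqrt d$. In either event the smallest
admissible $B$ gives
\[
\boxed{\;N=\mathcal O\Biggl(\sqrt{\frac{LR^2}{\eps}}\Biggr),\qquad
T=\max\Biggl\{\mathcal O\Biggl(\sqrt{\frac{d^2LR^2}{\eps}}\Biggr),\,
\mathcal O\Biggl(\frac{d^2\Delta^2}{\eps^{2+\frac2{\beta-1}}}\Biggr)\Biggr\}.\;}
\]
\end{itemize}
\end{theorem}

Apart from \eqref{eq:extra}, this is \cite[Theorem~4.1]{LBG}. As in the proof
given there, the noise levels refer to $h$ of the largest permitted order.
Other values of $h$ are covered by \eqref{eq:rate} below. For any $\beta$ and
any fixed $\Delta>0$, condition \eqref{eq:extra} is automatic once $\eps$ is
small.

\begin{proof}
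Let $0<h\le1$. Fix $x$, put $G=\nabla f(x)$, and write
\begin{equation}\label{eq:D}
D_r\varphi=\frac{\varphi(x+hre)-\varphi(x-hre)}{2h}.
\end{equation}
Lemma~\ref{lem:sphere}, with the two gradient bounds of
Lemma~\ref{lem:taylor}, gives for each fixed $r$
\begin{equation}\label{eq:two}
\E_e\bigl(D_r(f-P_x)\bigr)^2\le\frac Cd\,h^{2\beta-2},\qquad
\E_e\bigl(D_r(f-\ip G\cdot)\bigr)^2\le\frac Cd\,(h^4+h^{2\beta-2}).
\end{equation}

\emph{Bias of gradient approximation.}
The errors do not affect the mean $\bar g(x)$ of \eqref{eq:g}, because
$\E e=0$. By \eqref{eq:kernel},
$d\,\E[K(r)(D_rP_x)\,e]=d\,\E[\ip Gee]=G$. Hence, for every unit vector $w$,
the Cauchy--Schwarz inequality and \eqref{eq:two} give
\begin{equation}\label{eq:bias}
\ip{\bar g(x)-G}{w}=d\,\E\bigl[K(r)\,D_r(f-P_x)\,\ip ew\bigr]
\le d\cdot\frac{Ch^{\beta-1}}{\sqrt d}\cdot\frac1{\sqrt d}
=Ch^{\beta-1}=:\delta .
\end{equation}

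\emph{Second moment of gradient approximation.}
We have
\[
g=dK(r)\Bigl(r\ip Ge+D_r(f-\ip G\cdot)+\frac{\xi-\xi'}{2h}\Bigr)e .
\]
By $(a_1+a_2+a_3)^2\le\frac87a_1^2+16a_2^2+16a_3^2$ and \eqref{eq:two}, every
approximation taken at $x=y_k$ satisfies
\begin{equation}\label{eq:second}
\E\norm g^2\le\frac{4d\kappa}7\,\E\norm{\nabla f(y_k)}^2+s^2,\qquad
s^2:=C\Bigl(dh^4+dh^{2\beta-2}+\frac{d^2\Delta^2}{h^2}\Bigr).
\end{equation}

\emph{Convergence rate.}
Within a batch, the $B$ vectors $g-\bar g(y_k)$ are martingale differences.
They are therefore orthogonal in $L^2$ to each other and to
$\bar g(y_k)-\nabla f(y_k)$, and each has second moment at most $\E\norm g^2$.
Since $4d\kappa/B\le\rho$, Assumptions \ref{as:bias} and \ref{as:noise} hold
with $\sigma^2=\delta^2+s^2/B$. Since $\rho B\ge d$, Theorem~\ref{th:first}
yields, for all $B$ and all $N=\rho n\ge\max\{2,\rho\}$,
\begin{equation}\label{eq:rate}
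\boxed{\;\E f(x_N)-f^*\le\frac{6LR^2}{n^2}
+C\Bigl(n^2h^{2\beta-2}+\frac{n\,d\,h^4}{\rho B}
+\frac{n\,d^2\Delta^2}{\rho B\,h^2}\Bigr).\;}
\end{equation}

\emph{Choice of parameters.}
Our $N$ gives $4\le n\sqrt{\eps/(LR^2)}\le5$, so the first term is at most
$3\eps/8$. We have $\rho B=4d\kappa$ in case (i) and $\rho B=B$ in case (ii).
In both cases the three terms in parentheses are
\[
\mathcal O(c^{2\beta-2}\eps),\qquad\mathcal O(c^4\eps),\qquad
\mathcal O(c^2\eps),
\]
with constants independent of $c$. The first of these uses $\beta\ge7/3$ in
case (i), and the second uses \eqref{eq:extra} in case (ii). For small $c$ the
total is at most $\eps$.

The bounds on $N$, and on $T$ in case (i), follow from the value of $\rho$. In
case (ii) the noise condition reads
$B\ge c^{-4}d^2\Delta^2\eps^{-\frac32-\frac2{\beta-1}}$. It implies
\eqref{eq:extra} if $\Delta\ge\eps^{3/(\beta-1)}/\sqrt d$, while $B>4d\kappa$
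implies \eqref{eq:extra} if $\beta\le11/3$. Multiplying the larger of these two
lower bounds on $B$ by $N$ gives $T$.
\end{proof}

\section{Discussion and Further Work}\label{sec:disc}

Condition \eqref{eq:extra} is absent from \cite{LBG}. In Case~4 of the proof
there, the constraint on $h$ that comes from the second moment is treated as
weaker than $h\lesssim\eps^{1/(\beta-1)}$. For $B$ of order $d$, this is
correct only when $\beta\le7/3$. Our bound \eqref{eq:second} has $h^4$ in place
of $h^2$, which extends the range to $\beta\le11/3$. The following result,
proved in Appendix~\ref{app:lower}, shows that no argument can extend it
further.

\begin{proposition}\label{pr:lower}
Let $d=2$ and $\beta>2$. There are $c_1,h_0>0$, depending only on $K$, with the
following property. For every $N\ge2$ there is a problem with $L=2$ and
$L_\beta=R=1$ on which Algorithm~\ref{alg}, with independent symmetric errors
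$\pm\Delta$, satisfies
\[
\E f(x_N)-f^*\ge c_1\Bigl(\frac1{N^2}+\frac{Nh^4}{B}
+\frac{N\Delta^2}{Bh^2}\Bigr)
\qquad\text{for all }B>4d\kappa,\ h\le h_0,\ \Delta\ge0 .
\]
\end{proposition}

A guarantee of accuracy $\eps$ on this class therefore forces
$N\gtrsim\eps^{-1/2}$, and then $h^4\lesssim B\eps^{3/2}$ and
$\Delta^2\lesssim h^2B\eps^{3/2}$. At the maximum noise level of case (ii), the
last inequality gives $h\gtrsim\eps^{1/(\beta-1)}$. Hence
$B\gtrsim\eps^{4/(\beta-1)-3/2}$, which is \eqref{eq:extra}. In particular, for
$\beta>11/3$ and fixed $B$, the printed claim fails as $\eps\to0$, whatever the
hidden constants are.

The obstruction comes from the randomness of $r$, and it can be removed at the
cost of a factor $l$ in oracle calls. Put $r_j=j/l$ for $1\le j\le l$. Let
$w_1,\dots,w_l$ solve the Vandermonde system $\sum_jw_jr_j=1$,
$\sum_jw_jr_j^m=0$ for $2\le m\le l$.

\begin{proposition}\label{pr:nodes}
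In Algorithm~\ref{alg}, replace \eqref{eq:g} by
$g=d\sum_jw_j\bigl(D_{r_j}f+\frac{\xi_j-\xi_j'}{2h}\bigr)e$, and impose
Assumption~\ref{as:oracle} on all $2l$ errors jointly. Then
Theorem~\ref{th:main}, including the bounds on $T$, holds without condition
\eqref{eq:extra}.
\end{proposition}

\begin{proof}
The choice of weights gives $\sum_jw_jD_{r_j}P_x=\ip Ge$, so
\[
g=d\Bigl(\ip Ge+\sum_jw_jD_{r_j}(f-P_x)
+\sum_jw_j\frac{\xi_j-\xi_j'}{2h}\Bigr)e .
\]
The first bound in \eqref{eq:two} now gives both \eqref{eq:bias} and
\eqref{eq:second}, the latter without the term $dh^4$. Here we use
$\frac87d\le\frac47d\kappa$. Condition \eqref{eq:extra} was needed only for
that term.
\end{proof}

The bound \eqref{eq:rate} also improves case (i). For $B\le4d\kappa$ it allows
$h=c\,\eps^{\max\{3/8,\,1/(\beta-1)\}}$ and $\Delta\le c\,h\eps^{3/4}/\sqrt d$.
For $\beta\ge11/3$ this noise level has order $\eps^{9/8}/\sqrt d$, compared
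with $\eps^{3/2}/\sqrt d$. We have not examined whether the factor $d$ in
\eqref{eq:extra} is sharp.

\section{Conclusion}\label{sec:concl}
The guarantees of ZO-AccSGD follow from a mean square bound for central
differences and a one-step inequality for a potential. Together they give
\eqref{eq:rate}, from which the iteration complexity, the oracle complexity and
the noise level are obtained by substitution. The one condition added to the
original statement concerns $\beta>11/3$ and cannot be dropped for the original
method.

\appendix

\section{Auxiliary Facts and Results}\label{app:aux}

\subsection{Central differences on the sphere}

\begin{lemma}\label{lem:sphere}
Let $\varphi\in C^1(\R^d)$ satisfy
$\norm{\nabla\varphi(x+v)+\nabla\varphi(x-v)}\le2m$ whenever $\norm v\le h$.
Then for every fixed $|r|\le1$, the difference \eqref{eq:D} satisfies
$\E_e(D_r\varphi)^2\le5m^2/d$.
\end{lemma}

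\begin{proof}
The function $\psi(u)=(\varphi(x+hru)-\varphi(x-hru))/(2h)$ is odd, and
$\norm{\nabla\psi}\le m$ on the unit ball. This settles $d=1$. For $d\ge2$, let
$e'$ be a uniform unit vector orthogonal to $e$, and put
$e_\theta=e\cos\theta+e'\sin\theta$. Then
\[
-2\psi(e)=\psi(e_\pi)-\psi(e_0)
=\int_0^\pi\ip{\nabla\psi(e_\theta)}{\dot e_\theta}\,d\theta .
\]
Each pair $(e_\theta,\dot e_\theta)$ has the same law as $(e,e')$. By the
Cauchy--Schwarz inequality,
\[
\E\psi(e)^2\le\frac{\pi^2}4\,\E\ip{\nabla\psi(e)}{e'}^2
\le\frac{\pi^2m^2}{4(d-1)}\le\frac{5m^2}d.\qedhere
\]
\end{proof}

\subsection{Taylor expansion of the gradient}

\begin{lemma}\label{lem:taylor}
Under Assumptions \ref{as:L} and \ref{as:beta}, for all $x$ and all
$\norm v\le1$,
\begin{align*}
\norm{\nabla f(x+v)-\nabla P_x(x+v)}&\le C\norm v^{\beta-1},\\
\norm{\nabla f(x+v)+\nabla f(x-v)-2\nabla f(x)}
&\le C(\norm v^2+\norm v^{\beta-1}).
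\end{align*}
\end{lemma}

\begin{proof}
Let $v\ne0$, let $w$ be a unit vector, and put $y=x+v$. The polynomial
$q(\tau)=(P_y-P_x)(y+\tau\norm vw)$ has degree at most $l$. Comparing both
$P_y$ and $P_x$ with $f$ gives $|q|\le(1+2^\beta)L_\beta\norm v^\beta$ on
$[-1,1]$. By \eqref{eq:kernel},
\[
\norm v\,\ip{\nabla f(y)-\nabla P_x(y)}{w}=q'(0)=\E[K(r)q(r)]
\le C\norm v^\beta ,
\]
which is the first claim.

Next put $u=v/\norm v$ and
$p(\tau)=\ip{\nabla P_x(x+\tau u)+\nabla P_x(x-\tau u)-2\nabla f(x)}{w}$. By
the first claim and the Lipschitz continuity of $\nabla f$, we have $|p|\le C$
on $[-1,1]$. The polynomial $p$ has degree less than $l$, so its coefficients
are also bounded by a constant $C$, by equivalence of norms in dimension $l$.
It is even and vanishes at $0$, so $|p(\tau)|\le C\tau^2$ on $[-1,1]$. Take
$\tau=\norm v$ and use the first claim to replace $\nabla P_x$ by $\nabla f$.
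\end{proof}

\section{Proof of Theorem~\ref{th:first}}\label{app:first}

Define the raised tangent planes and their upper envelope by
\[
\ell_w(x)=f(w)+\ip{\nabla f(w)}{x-w}+\frac\eta4\norm{\nabla f(w)}^2,\qquad
F(x)=\sup_w\ell_w(x)\ge f(x).
\]

\begin{lemma}\label{lem:F}
For all $y,g\in\R^d$, with $G=\nabla f(y)$,
\[
F(y-\eta g)\le\ell_y(y-\eta g)+\frac\eta\rho\norm{g-G/2}^2 .
\]
In particular, $F(x^*)=f^*$ and $F(x)\le f^*+L\norm{x-x^*}^2$.
\end{lemma}

\begin{proof}
Fix $w$ and put $u=\nabla f(w)-G$. By \eqref{eq:coco},
\begin{align*}
\ell_w(y-\eta g)
&\le f(y)-\frac{\norm u^2}{2L}-\eta\ip{G+u}{g}+\frac\eta4\norm{G+u}^2\\
&=\ell_y(y-\eta g)-\eta\ip u{g-G/2}
-\Bigl(\frac1{2L}-\frac\eta4\Bigr)\norm u^2 .
\end{align*}
Since $\frac1{2L}-\frac\eta4\ge\frac1{4L}$, the last two terms sum to at most
$L\eta^2\norm{g-G/2}^2$, and $L\eta^2=\eta/\rho$. For the final claims take
$y=x^*$.
\end{proof}

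For $k\ge1$ consider the potential
\[
V_k=t_{k-1}^2\bigl(F(x_k)-f^*\bigr)+\frac\rho{2\eta}\norm{z_k-x^*}^2,
\qquad\text{so that}\quad V_1=\frac{\rho^2LR^2}2 .
\]
By induction the iterates are square integrable, so all expectations below are
finite.

Fix $1\le k<N$ and write $G=\nabla f(y_k)$ and $g=g_k=G+\zeta$. The function
$\ell=\ell_{y_k}-f^*$ is affine with gradient $G$, so \eqref{eq:t} gives
\[
t_k^2\,\ell(x_{k+1})=t_{k-1}^2\,\ell(x_k)+t_k\,\ell(x^*)
+t_k\ip G{z_k-x^*}-t_k^2\eta\ip Gg .
\]
The update of $z_k$ gives
\[
\frac\rho{2\eta}\norm{z_{k+1}-x^*}^2=\frac\rho{2\eta}\norm{z_k-x^*}^2
-t_k\ip g{z_k-x^*}+\frac{t_k^2\eta}{2\rho}\norm g^2 .
\]
Add these identities. Use $\ell(x_k)\le F(x_k)-f^*$ and $\ell(x^*)\le0$ on the
right, and Lemma~\ref{lem:F} on the left. The result is
\begin{equation}\label{eq:step}
V_{k+1}\le V_k-t_k\ip\zeta{z_k-x^*}+t_k^2\eta\,Q,
\end{equation}
where
\[
Q=-\ip Gg+\frac{\norm{g-G/2}^2}\rho+\frac{\norm g^2}{2\rho}
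=\Bigl(\frac3{4\rho}-1\Bigr)\norm G^2+\Bigl(\frac2\rho-1\Bigr)\ip G\zeta
+\frac3{2\rho}\norm\zeta^2 .
\]
Since $\rho\ge1$ and $\frac14-\frac3{14}=\frac1{28}$, Assumptions
\ref{as:bias} and \ref{as:noise} imply
\[
\E Q\le\E\Bigl[\delta\norm G-\frac{\norm G^2}{28}\Bigr]+\frac{3\sigma^2}{2\rho}
\le7\delta^2+\frac{3\sigma^2}{2\rho}.
\]
Given $\mathcal F_k$, the middle term of \eqref{eq:step} has mean at most
$t_k\delta\norm{z_k-x^*}$. By Young's inequality this is at most
$V_k/N+t_k^2\eta\,n\delta^2/2$. Since $n\ge1$, we obtain
\[
\E V_{k+1}\le\Bigl(1+\frac1N\Bigr)\E V_k+t_k^2\eta S,\qquad
S=\frac{15}2n\delta^2+\frac{3\sigma^2}{2\rho}.
\]
As $(1+1/N)^N<3$, it follows that $\E V_N\le3V_1+3Nt_{N-1}^2\eta S$. Divide by
$t_{N-1}^2\ge N^2/4$, and use $f\le F$ and $N\eta=n/L$. This gives
$\E f(x_N)-f^*\le6LR^2/n^2+3nS/L$, which proves the theorem.\qed

\section{Proof of Proposition~\ref{pr:lower}}\label{app:lower}

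Let $\lambda=N^{-2}$ and
\[
f(u,v)=\frac{u^2}2+\sin u+\frac{\lambda v^2}2,\qquad x_0=x^*+(0,1).
\]
This function is convex and $2$-smooth, and $f(u,v)-f^*\ge\lambda v^2/2$. Since
$l\ge2$, its Taylor remainder is that of the sine. For an increment $\tau$ the
latter is at most $\min\{|\tau|^l,|\tau|^{l+1}\}\le|\tau|^\beta$, so we may take
$L_\beta=1$. The algorithm runs with $\rho=1$ and $\eta=1/2$. Constants in
$\gtrsim$ below depend only on $K$.

\paragraph{Noise in the second coordinate.}
Write $e=(\cos\theta,\sin\theta)$ and $a=r\cos\theta$. At $(u,v)$, the second
coordinate of \eqref{eq:g} equals
\[
2K(r)\sin\theta\Bigl(ua+\cos u\,\frac{\sin(ha)}h\Bigr)
+2\lambda v\,rK(r)\sin^2\theta+K(r)\sin\theta\,\frac{\xi-\xi'}h .
\]
The first term is odd in $\theta$, the second is even, and the errors are
centered and independent. So the three terms are uncorrelated, with means $0$,
$\lambda v$ and $0$. The third has variance $\kappa\Delta^2/(2h^2)$. The bracket
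in the first equals
\[
(u+\cos u)\,a-\tfrac16h^2(\cos u)\,a^3+\mathcal O(h^4),
\]
uniformly in $u$. The functions $K(r)\sin\theta\cdot a$ and
$K(r)\sin\theta\cdot a^3$ are linearly independent in $L^2$, and
$|u+\cos u|+|\cos u|\ge\max\{|u|,|\cos u|\}\ge\frac12$. Hence the first term has
$L^2$ norm $\gtrsim h^2$ for all $u$, once $h\le h_0$.

From now on $x_k,y_k,z_k,g_k,\zeta_k$ denote second coordinates. We have shown
that $g_k=\lambda y_k+\zeta_k$, where the $\zeta_k$ are martingale differences
with
\[
\E\zeta_k^2\gtrsim\frac1B\Bigl(h^4+\frac{\Delta^2}{h^2}\Bigr).
\]

\paragraph{Accumulation of the noise.}
Since $\rho=1$, \eqref{eq:scheme} and \eqref{eq:t} give
$t_k^2x_{k+1}=t_{k-1}^2x_k+t_kz_{k+1}$. Thus $y_k$ is a convex combination of
$z_1,\dots,z_k$ with deterministic weights, and
\[
z_1=1,\qquad z_{k+1}=z_k-\frac{t_k}2(\lambda y_k+\zeta_k),\qquad
x_N=\frac{\sum_{k=1}^{N-1}t_kz_{k+1}}{\sum_{k=1}^{N-1}t_k}.
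\]
By linearity, $x_N=b_0-\frac12\sum_{j=1}^{N-1}b_jt_j\zeta_j$. Here $b_j$ is the
value of $x_N$ in the noiseless recursion started from $z_{j+1}=1$ and $z_k=0$
for $k\le j$. In that recursion, induction gives $y_k\in[0,1]$ and
$z_k\in[\frac12,1]$ for $j<k\le N$, because the total decrease of $z_k$ is at
most $\frac\lambda2\sum_{k<N}t_k=\frac\lambda2t_{N-1}^2\le\frac12$. The $t_k$
increase, so for $j\le N/2$ the indices $k\ge j$ carry at least half of the
weight in $x_N$. Hence $b_j\ge\frac14$ for these $j$, and
\[
\E x_N^2\ge\frac1{16}\Bigl(1+\frac14\sum_{1\le j\le N/2}t_j^2\,\E\zeta_j^2\Bigr)
\gtrsim1+\frac{N^3}B\Bigl(h^4+\frac{\Delta^2}{h^2}\Bigr).
\]
Multiplying by $\lambda/2=1/(2N^2)$ completes the proof.\qed

\end{document}
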